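# The Optimal Number of Rows for Fixed Matrices with Random Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

Liberty, Ailon and Singer showed that a fixed matrix with unit columns becomes a random projection for part of $\mathbb R^d$ once its columns receive random signs. We determine, up to absolute constants, how many rows such a matrix needs for any prescribed set of unit vectors that is closed under flattening. The result holds for every distortion $\varepsilon<1/2$ and every failure probability $e^{-d}\le\delta\le1/d$. The answer depends on two statistics of the inputs: an entropy deficit, and the mass of the largest $\log(1/\delta)$ coordinates. In this range we also obtain tight bounds for $\ell_p$ constraints with $p>2$, and the price of fixing the second stage of the Lean Walsh projection. For restricted isometries of order $r\ge40\log(4d)$ and error $\varepsilon\le1/25$ we obtain the optimal lower bound $\Omega(\min\{d,\varepsilon^{-2}r\log(ed/r)\})$.

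## Introduction

Let $A$ be a fixed real $m\times d$ matrix which is *column normalized*, meaning that its columns are unit vectors. Let $D_s$ be a diagonal matrix of independent uniform signs. We say that $A$ *projects* a set $T$ of unit vectors if

$$\Pr\big[\,|\|AD_sx\|_2^2-1|>\varepsilon\,\big]\le\delta\qquad\text{for every }x\in T.$$

Put $k=32\log(16/\delta)/\varepsilon^2$ and $\|x\|_A=\|AD_x\|_{2\to2}$. Liberty, Ailon and Singer [1] proved that every such $A$ projects the set

$$\chi(A)=\{x\in\mathbb S^{d-1}:\|x\|_A\le k^{-1/2}\},$$

up to a constant factor in $\varepsilon$. They found $\ell_p$ balls inside $\chi(A)$, in particular for their Lean Walsh matrices. Those matrices have $d^\alpha$ rows, and a second random projection then reduces the dimension to $k$. We ask how large a set the first stage alone can serve with a given number of rows.

If the whole matrix may be random, $\Theta(\min\{d,k\})$ rows are necessary and sufficient for the sphere [2, 3, 4]. With random signs only, Ailon and Liberty [5] obtained $O(k)$ rows for vectors with $\|x\|_4=O(d^{-1/4})$ and $k$ below $\sqrt d$. Krahmer and Ward [6] showed that restricted isometries project the whole sphere, at the cost of a logarithmic factor; see also [7]. Tight $\ell_\infty$ tradeoffs are known for particular sparse distributions [8, 9]. For arbitrary fixed matrices, the closest lower bounds concern restricted isometries of order $r$. These are $\Omega(r\log(d/r))$ and, separately, $\Omega(\min\{d,r/\varepsilon^2\})$ [10], together with Alon's bound for $r=2$ [11]. Bounds of the first kind already account for the whole sphere when $\varepsilon$ is constant.

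This paper gives matching upper and lower bounds, in all parameters, for $e^{-d}\le\delta\le1/d$ and every set closed under flattening. Section 1 proves the general formula, and Table 1 lists special cases. Section 2 returns to the constructions of [1]. It shows that $O(k)$ rows can place a permutation invariant set inside $\chi(A)$ only if the Shannon entropy of $(x_i^2)$ is $\log d-O(1)$ on that set. It also determines how many rows the Lean Walsh projection needs without fresh randomness in its second stage.

| | Unit vectors served | Rows |
|---|---|---|
| Krahmer, Ward [6] | all | $O(k\log\frac{ed}L)$ |
| Liberty, Ailon, Singer [1] | $\lVert x\rVert_\infty\le k^{-1/2}d^{-(1-\alpha)/2}$ | $d^\alpha$ |
| This work | all | $\Theta(k\log\frac{ed}L)$ |
| This work | $\lVert x\rVert_\infty\le k^{-1/2}d^{-(1-\alpha)/2}$, $k\le d^\alpha$ | $\Theta(k+\varepsilon k\log\frac{ed^\alpha}k)$ |
| This work | $\lVert x\rVert_p\le n^{1/p-1/2}$, $L\le n\le d$, $p>2$ | $\Theta_p\big(k+k(\varepsilon+(L/n)^{1-2/p})\log\frac{ed}n\big)$ |

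*Table 1: Rows of a fixed column normalized matrix. Here $L=\lceil\log(1/\delta)\rceil$ and $e^{-d}\le\delta\le1/d$. All entries are capped at $d$.*

## 1 The number of rows for a flatness class

### 1.1 The formula

Throughout, $d\ge2$, $0<\varepsilon<1/2$, $e^{-d}\le\delta\le1/d$ and $L=\lceil\log(1/\delta)\rceil$. Thus $\log d\le L\le d$ and $k\asymp L/\varepsilon^2$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. We write $x^*$ for the nonincreasing rearrangement of $|x|$, and $\circ$ for the entrywise product.

**Definition 1.1.** A nonempty set $T$ of unit vectors is a *flatness class* if, together with $x$, it contains every unit vector $y$ such that $\sum_{i\le n}y_i^{*2}\le\sum_{i\le n}x_i^{*2}$ for all $n$.

The sphere is a flatness class. So is any nonempty subset of it defined by an upper bound on $\|x\|_p$ with $p>2$, or by a lower bound on the entropy of $(x_i^2)$.

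**Definition 1.2.** Let $h_i=\log(ed/\max\{i,L\})$. The *entropy deficit* and the *head mass* of a unit vector $x$ are

$$H(x)=\sum_{i=1}^d x_i^{*2}h_i,\qquad \rho(x)=\sum_{i\le L}x_i^{*2}.$$

**Theorem 1.1.** *For every flatness class $T$, the least number of rows of a column normalized matrix that projects $T$ satisfies*

$$m(T)\asymp\min\Big\{d,\ k\,\sup_{x\in T}\big[1+(\varepsilon+\rho(x))H(x)\big]\Big\}.$$

Sections 1.2–1.4 prove the lower bound, one term at a time. In them $A$ has columns $a_j$ and projects $T$. We set $B=A^TA-I$ and denote its columns by $B_j$. This matrix has zero diagonal and entries in $[-1,1]$. We may assume that $d$, and hence $L$, exceeds a large constant, and that $m/d$ is below a small constant. Otherwise the lower bound is trivial.

### 1.2 Biased signs

We first turn the probabilistic guarantee into inequalities for $B$. Let

$$U=\{u:\|u\|_\infty\le1,\ \|u\|_2\le\sqrt L\}.$$

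This body is familiar from Latała's moment estimates for Rademacher chaos [12]. We will often use that

$$\sqrt L\,y/\|y\|_2\in U\quad\text{if }y\ne0\text{ is nonnegative, nonincreasing, and }y_1=y_L.\tag{1}$$

**Lemma 1.1.** *Let $x\in T$ and $Z(s)=(s\circ x)^TB(s\circ x)$. If a distribution $\nu$ on sign vectors has density $f$ with respect to the uniform one and $\mathbb Ef^2\le e^L$, then $|\mathbb E_\nu Z|\lesssim\varepsilon$. In particular,*

$$|(u\circ x)^TB(v\circ x)|\lesssim\varepsilon\qquad\text{for all }u,v\in U.\tag{2}$$

*Proof.* Note that $Z=\|AD_sx\|_2^2-1$, and assume $Z\not\equiv0$. Let $r=L/4\ge2$. Bonami's inequality for polynomials of degree two [13] gives $\|Z\|_{2r}\le\frac{2r-1}{r-1}\|Z\|_r\le3\|Z\|_r$. The Paley–Zygmund inequality for $|Z|^r$ then gives

$$\Pr[|Z|>\tfrac12\|Z\|_r]\ge\tfrac9{16}9^{-r}>e^{-3r}\ge\delta .$$

Hence $\|Z\|_r\le2\varepsilon$. By Hölder's inequality and interpolation between $\|f\|_1=1$ and $\|f\|_2$,

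$$|\mathbb E fZ|\le\|f\|_2^{2/r}\|Z\|_r\le2e^4\varepsilon.$$

Independent signs with means $u_i$, where $u\in U$, have $\mathbb Ef^2=\prod(1+u_i^2)\le e^L$ and $\mathbb E_\nu Z=(u\circ x)^TB(u\circ x)$. Polarization gives (2). □

**Fact 1.1.** *Fewer than $d/8$ indices $j$ have $\|B_j\|_2^2<d/(16m)$.*

*Proof.* This is the Welch bound. The Gram matrix of $r\ge d/8$ columns has trace $r$ and rank at most $m$, so its squared Frobenius norm is at least $r^2/m$. The average of $\|B_j\|_2^2$ over these columns is therefore at least $r/m-1\ge d/(16m)$. □

**Lemma 1.2.** $m\gtrsim k$.

*Proof.* The vector $x=d^{-1/2}(1,\dots,1)$ belongs to $T$. Partition $[d]$ into $I$ and $J$. Define $\nu_\pm$ by drawing $s_J$ uniformly, and then drawing the signs $s_i$, $i\in I$, independently with means $\pm\sqrt{L/d}\,\operatorname{sign}((B_{IJ}s_J)_i)$. Lemma 1.1 applies to both distributions, so

$$\varepsilon\gtrsim\mathbb E_{\nu_+}Z-\mathbb E_{\nu_-}Z=\frac4d\sqrt{\frac Ld}\ \mathbb E\|B_{IJ}s_J\|_1 .$$

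Average over a uniformly random partition. By Khintchine's inequality and Fact 1.1, the last expectation becomes $\gtrsim\sum_i\|B_i\|_2\gtrsim d\sqrt{d/m}$. Thus $\varepsilon\gtrsim\sqrt{L/m}$. □

### 1.3 Order statistics and the entropy term

The sum defining $H(x)$ may draw comparable contributions from many scales. We therefore need vectors whose order statistics are large at all scales simultaneously. The next lemma obtains them from a random vector when few coordinates resemble each other, and from a fixed vector when many do.

**Lemma 1.3.** *Let $\sigma>0$, $1\le\bar t\le\infty$ and $g_i=\min\{\log(ed/i),\bar t\}$. Let $\sim$ be a reflexive symmetric relation on a set $J\subset[d]$ with $|J|\ge d/8$. Suppose that a random vector $b$ and a fixed vector $b^0$ satisfy:*

*(a) any $N$ pairwise unrelated indices in $J$ have $\mathbb E\max_j|b_j|\gtrsim\sigma\sqrt{\min\{\log(N+1),\bar t\}}$;*

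*(b) $|b^0_j|\gtrsim\sigma\sqrt{g_1}$ throughout a largest neighborhood $\{j:j\sim j_0\}$.*

*Then every nonincreasing $w\ge0$ satisfies*

$$\sum_jw_j\big(\mathbb Eb_j^*+b_j^{0*}\big)\gtrsim\sigma\sum_jw_j\sqrt{g_j}.$$

*Proof.* Since $g_j\le g_i+\log(i/j)$ for $j\le i$, we have $\sum_{j\le i}\sqrt{g_j}\le i\sqrt{2g_i}$. By summation by parts it suffices to prove

$$\sum_{j\le i}(\mathbb Eb_j^*+b^{0*}_j)\gtrsim i\sigma\sqrt{g_i}\qquad\text{for all }i.$$

If $i$ is at most the size of the largest neighborhood, this follows from (b).

Otherwise sample $N=\max\{1,\lfloor\sqrt{d/(8i)}\rfloor\}$ independent uniform indices from $J$. Some pair is related with probability at most $\binom N2 8i/d\le1/2$. By (a), the maximum of $|b_j|$ over the sample has expectation $\gtrsim\sigma\sqrt{g_i}$. On the other hand, for fixed $b$ this expectation is at most

$$b_i^*+\frac{8N}d\sum_{j\le i}b_j^*\le\frac9i\sum_{j\le i}b_j^*.\qquad\square$$

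**Lemma 1.4.** *Let $A$ be any column normalized $m\times d$ matrix and let $w\ge0$ be nonincreasing. Some signed permutation $w'$ of $w$ satisfies*

$$\|Aw'\|_2\gtrsim\frac1{\sqrt{m+\log d}}\sum_jw_j\sqrt{\log(ed/j)}.$$

*Proof.* Take $J=[d]$, $\bar t=\infty$ and $\sigma=(m+\log d)^{-1/2}$. Let $j\sim j'$ mean $\langle a_j,a_{j'}\rangle>1/2$. Put $b^0=A^Ta_{j_0}$, which satisfies (b). Put $b=A^T\xi/\sqrt m$ with $\xi$ a standard Gaussian vector. Unrelated columns and the origin are at mutual distance at least 1, so (a) is Sudakov's minoration [14]. To conclude, apply Lemma 1.3 and note that $\sum_jw_j(A^Ty)_j^*\le\|y\|_2\max_{w'}\|Aw'\|_2$ for every $y$. □

For the rest of the lower bound fix $x\in T$, and write $H=H(x)$ and $\rho=\rho(x)$. Replace $x$ by $x^*$, and replace its first $L$ entries by their quadratic mean. This keeps $x$ in $T$ and changes neither $H$ nor $\rho$. Now $x_1=x_L=\sqrt{\rho/L}$.

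**Lemma 1.5.** $m\gtrsim LH/(\varepsilon+\rho)$.

*Proof.* By (1), the vector $u_j=\sqrt{Lh_j/H}\,x_j$ lies in $U$. Apply Lemma 1.4 to $w=u\circ x$. Since $m\gtrsim\log d$ by Lemma 1.2, we obtain $\|Aw'\|_2^2\gtrsim LH/m$. On the other hand $\|w'\|_2^2\le Lx_1^2=\rho$, and (2) for the permuted $x$ gives $\|Aw'\|_2^2\le\rho+O(\varepsilon)$. □

### 1.4 The interaction of head and tail

**Lemma 1.6.** $m\gtrsim k\rho H$.

We will place the head of $x$ on random coordinates, and arrange the rest of $x$ to correlate with its image. The obstacle is that $B$ could carry its mass in a few large entries, in which case Sudakov's minoration fails for random signs. The proof uses the projection property at one well chosen scale to exclude this.

We need three standard results.

- **Lévy's inequalities** [14]. For a sum $S$ of independent symmetric variables, both the largest partial sum and the largest summand exceed $y$ in modulus with probability at most $2\Pr[|S|>y]$.
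- **Contraction** [14]. Clipping all entries of vectors $y_j$ to an interval $[-\tau,\tau]$ increases $\mathbb E\max_j|\langle s,y_j\rangle|$ by a factor of at most 2.
- **Talagrand's minoration** [15]. If $N$ vectors $y_j$ are at mutual Euclidean distance at least $a$ and $\|y_j\|_\infty\le\tau$, then $\mathbb E\max_j\langle s,y_j\rangle\gtrsim\min\{a\sqrt{\log N},a^2/\tau\}$.

*Proof of Lemma 1.6.* By Lemma 1.2 we may assume that $H$ exceeds a large constant.

**Step 1: moving the head independently.** Let $V$ consist of all vectors $v\circ x'$, where $v\in U$ and $x'$ is a permutation of $x$. Define the norm $\mathcal N(b)=\max_{w\in V}\langle w,b\rangle$. We claim that

$$\mathcal N(Bz)\lesssim\frac{\varepsilon}{x_1}\Big(1+\frac{\|z\|_1}L\Big)\qquad\text{whenever }\|z\|_\infty\le1.\tag{3}$$

By scaling and convexity it suffices to treat $z$ supported on a set $S$ of size $L$. Let $w=v\circ x'$, and let $S'$ be the positions in $x'$ of the first $L$ entries of $x$. Exchange the entries of $x'$ on $S\setminus S'$ and $S'\setminus S$. The resulting permutation of $x$ equals $x_1$ on $S$ and agrees with $x'$ outside $S\cup S'$. Thus (2) bounds the contribution to $x_1z^TBw$ of the part of $w$ outside $S\cup S'$.

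Cut $z$ and the remaining part of $w$ into $O(1)$ pieces, each supported on at most $L/2$ coordinates. Any two pieces fit inside a set on which some permutation of $x$ equals $x_1$. Since $\|w\|_\infty\le x_1$, (2) applies to each pair. This proves (3).

Now let $z$ have independent entries, equal to $\pm1$ with probability $q/2$ each and zero otherwise, where $q=L/d$. Put $b=Bz$. The event $\|z\|_1\le8L$ fails with probability at most $(e/8)^{8L}\le1/d$. On this event, (3) gives

$$\mathcal N(b)\le\sqrt L\,\beta,\qquad\text{where }\beta=C\varepsilon/\sqrt\rho$$

and $C$ is an absolute constant. Set $\sigma^2=L/m$ and define $\kappa$ by $\beta^2=\kappa\sigma^2H$. The lemma asserts that $\kappa\gtrsim1$. Suppose instead that $\kappa$ is below a sufficiently small constant.

**Step 2: choosing a scale.** Let $\theta_n=\sum_{j\le n}x_j^2$. Choose $n\in[L,d]$ maximizing $\theta_nh_n^{3/2}$, call the maximum $P$, and put $t=h_n$. Then $P\ge1$, and

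$$\sum_{j:\,h_j>y}x_j^2\le Py^{-3/2}\qquad(y>0).\tag{4}$$

Integration gives $H\le1+2P\le3P\le3t^{3/2}$, so $t$ is large. Fix a large absolute constant $C_1$, independent of $\kappa$, and let

$$\bar t=(C_1P/H)^2,\qquad\tau=\sigma/\sqrt{\bar t},\qquad\gamma^2=\beta^2/\theta_n=\kappa\sigma^2t^{3/2}H/P.$$

Then $\bar t\ge C_1^2/9$. Integrating (4) over $y>\bar t$ shows that

$$H':=\sum_jx_j^2\min\{h_j,\bar t\}\ge H-2P/\sqrt{\bar t}\ge H/2.\tag{5}$$

Write $\hat b_j=b^*_{\max\{j,L\}}$. Applying (1) to $x\circ\hat b$ shows that $\mathcal N(b)\ge\sqrt L\|x\circ\hat b\|_2$. On the event $\|z\|_1\le8L$, Chebyshev's sum inequality therefore gives $\sum_{j\le n}\hat b_j^2\le n\gamma^2$. In particular $b_n^*\le\gamma$ on this event. With $\varphi(y)=\min\{y^2,1\}\mathbf 1_{|y|>\gamma}$, it follows that

$$\sum_j\Pr[|b_j|>\gamma]\le2n,\qquad\sum_j\mathbb E\varphi(b_j)\le L+n\gamma^2+1.\tag{6}$$

**Step 3: large entries of $B$ are negligible.** By (6), the set $J_0$ of indices with $\Pr[|b_j|>\gamma]\le4n/d=4e^{1-t}$ has size at least $d/2$. Fix $j\in J_0$.

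Let $b_j'$ be the part of $b_j=\sum_iz_iB_{ij}$ with $|B_{ij}|\le\gamma$. We use Hoffmann-Jørgensen's stopping argument. Restart the sum each time its increment since the last restart exceeds $\gamma$ in modulus. Each completed increment has modulus at most $2\gamma$. By Lévy's inequality, with the remaining summands ordered first, each further restart has conditional probability at most $8e^{1-t}$. Hence $\Pr[|b'_j|>2r\gamma]\le(8e^{1-t})^r$ for integers $r\ge0$. With $\lambda=t/(4\gamma)$ this yields

$$\prod_{i:\,|B_{ij}|\le\gamma}\big(1+q(\cosh(\lambda B_{ij})-1)\big)=\mathbb Ee^{\lambda b_j'}\le e^{t/2}\sum_{r\ge0}(8e^{1-t/2})^r\le e^t.$$

Every factor is at most 2, because $q\le e^{1-t}$. Taking logarithms and using $\cosh y-1\ge y^4/24$ gives

$$q\sum_{i:\,|B_{ij}|\le\gamma}B_{ij}^4\lesssim\gamma^4/t^3.\tag{7}$$

For $y\ge\gamma$, let $M(y)$ count the indices $i$ with $|B_{ij}|>y$. Lévy's inequality gives $1-(1-q)^{M(y)}\le2\Pr[|b_j|>y]\le1/2$, so $qM(y)\le4\Pr[|b_j|>y]$. Since $|B_{ij}|\le1$, integration gives

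$$q\sum_{i:\,|B_{ij}|>\gamma}B_{ij}^2\le4\,\mathbb E\varphi(b_j).\tag{8}$$

Let $\tilde B$ be $B$ with its entries clipped to $[-\tau,\tau]$. Combining (6), (7) and (8),

$$\frac qd\sum_{j\in J_0}\|B_j-\tilde B_j\|_2^2\lesssim\frac{\gamma^4}{t^3\tau^2}+\frac Ld+e^{-t}\gamma^2\lesssim\Big(C_1^2\kappa^2+\frac md+\kappa\Big)\sigma^2 .$$

The last bracket is as small as we wish. By Markov's inequality and Fact 1.1, there is a set $J\subset J_0$ of size at least $d/8$ such that

$$\sqrt q\,\|B_j\|_2\ge\sigma/4,\qquad\sqrt q\,\|B_j-\tilde B_j\|_2\le\sigma/40\qquad(j\in J).\tag{9}$$

**Step 4: applying Lemma 1.3.** On $J$, let $j\sim j'$ mean $\sqrt q\|\tilde B_j-\tilde B_{j'}\|_2\le\sigma/40$.

For (a), take $N$ pairwise unrelated columns of $\tilde B$ together with the zero vector, and restrict them to the support of $z$. The squared distance between any two restrictions is a sum of independent variables in $[0,4\tau^2]$, with total mean at least $\sigma^2/1600$. By Chernoff's bound, it falls below half its mean with probability at most $e^{-2c\bar t}$, for an absolute $c>0$.

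Keep $\min\{N+1,\lfloor e^{c\bar t}\rfloor\}$ of the vectors. This is at least two, by the choice of $C_1$. With probability at least $1/2$, all their restrictions are at mutual distance $\gtrsim\sigma$. Condition on such a support. Since $\sigma^2/\tau=\sigma\sqrt{\bar t}$, contraction and Talagrand's minoration give (a).

For (b), let $f=\tilde B_{j_0}$, where $j_0$ has a largest neighborhood, and put

$$\mu=\min\Big\{\frac1\tau,\frac L{\sqrt d\,\|f\|_2}\Big\},\qquad b^0=B(\mu f).$$

Then $\|\mu f\|_\infty\le1$ and $\|\mu f\|_1\le L$. By (9), $\sqrt q\|f\|_2\ge9\sigma/40$, and $\sqrt q\|B_j-f\|_2\le2\sigma/40$ for $j\sim j_0$. For these $j$,

$$b_j^0\ge\tfrac79\mu\|f\|_2^2\gtrsim\sigma\min\{\sqrt{\bar t}/q,\sqrt L\}\gtrsim\sigma\sqrt{g_1},$$

where the last step uses $L\ge\log d$.

Finally let $v_j=\sqrt{L\min\{h_j,\bar t\}/H'}\,x_j$, which lies in $U$ by (1). Lemma 1.3 with $w=v\circ x$, followed by (3), gives

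$$\sigma\sqrt{LH'}\lesssim\mathbb E\mathcal N(b)+\mathcal N(b^0)\lesssim\sqrt L\,\beta .$$

By (5) this means $\kappa\gtrsim1$, with a constant that does not depend on how small $\kappa$ was assumed to be. This is the desired contradiction. □

The lower bound in Theorem 1.1 now follows. Combine Lemma 1.2 with Lemma 1.5 if $\rho\le\varepsilon$, and with Lemma 1.6 if $\rho>\varepsilon$.

### 1.5 A matching matrix

The identity has $d$ rows and projects every set. It remains to prove the following.

**Lemma 1.7.** *Let $m\ge C_2k\sup_{x\in T}[1+(\varepsilon+\rho(x))H(x)]$, with $C_2$ a large absolute constant. An $m\times d$ matrix $A$ with independent uniform entries $\pm m^{-1/2}$ projects $T$ with positive probability.*

We use the deviation inequality of Liaw, Mehrabian, Plan and Vershynin [16]. For such an $A$, a bounded set $W$ and $y\ge0$, with probability at least $1-2e^{-y^2}$,

$$\sup_{w\in W}\big|\|Aw\|_2-\|w\|_2\big|\lesssim\frac{\mathbb E\sup_{W}|\langle\xi,w\rangle|+y\sup_W\|w\|_2}{\sqrt m},\tag{10}$$

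where $\xi$ is a standard Gaussian vector. To estimate the numerator, let $\xi_1,\dots,\xi_d$ be standard Gaussians, independent or not, and put $\Gamma^2=4+4\log(\frac1d\sum_ie^{\xi_i^2/4})$. Jensen's inequality gives $\mathbb E\Gamma^2\lesssim1$ and

$$\xi_n^{*2}\le\frac1n\sum_{i\le n}\xi_i^{*2}\le\Gamma^2\log\frac{ed}n\qquad(1\le n\le d).\tag{11}$$

*Proof of Lemma 1.7.* Following Krahmer and Ward [6], split $x\in T$ into its *head* $x'$, formed by its $L$ largest entries, and its *tail* $x''$. Let $B=A^TA-I$ and $M=D_{x''}BD_{x''}$. We prove two estimates that hold for all $x\in T$ at once.

*A bilinear estimate.* Let $W_x$ consist of the vectors $u\circ x$ for which $u$ has $\ell_\infty$ norm at most 1 on the head and $\ell_2$ norm at most $\sqrt L$ on the tail. Every $w\in W_x$ satisfies $\|w\|_2^2\le2\rho(x)$. By (11) and Cauchy–Schwarz, it also satisfies $|\langle\xi,w\rangle|\le2\Gamma\sqrt{LH(x)}$.

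For $j\ge0$, group together the $x\in T$ with $2^{-j-1}<\rho(x)\le2^{-j}$, and let $H_j$ be the supremum of $H$ on this group. Apply (10) with $y=j+3$ to the union of their sets $W_x$. With probability at least $0.99$, for all groups and all $w$ in the corresponding union,

$$|w^TBw|\lesssim\sqrt{2^{-j}LH_j/m}+LH_j/m\lesssim\varepsilon/\sqrt{C_2}.\tag{12}$$

By polarization the same bound holds for $w^TBw'$ with $w,w'\in W_x$. In particular, $L\|M\|_{2\to2}\lesssim\varepsilon/\sqrt{C_2}$.

*A Frobenius estimate.* By (10) and (11), with probability at least $0.99$ we have $\|A_S\|_{2\to2}^2\lesssim1+nh_n/m$ for all $n\ge L$ and all column sets with $|S|\le n$.

Let $L\le n\le n'\le d$. Take disjoint sets $S,S'$ of sizes at most $n,n'$, and condition on $A_S$. Concentration of Rademacher sums [1, Lemma 1.1] gives

$$\Pr\big[\|A_S^TA_{S'}\|_F>\sqrt{nn'/m}+y\big]\le16\exp\big(-my^2/(32\|A_S\|_{2\to2}^2)\big).$$

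There are at most $e^{2n'h_{n'}}$ such pairs. A union bound over the pairs and over $n,n'$ shows that, with probability at least $0.9$, all of them satisfy

$$\|B_{SS'}\|_F^2\lesssim\frac{nn'}m+\frac{n'h_{n'}}m\Big(1+\frac{nh_n}m\Big)\lesssim nn'\Big(\frac1m+\frac{h_nh_{n'}}{m^2}\Big).\tag{13}$$

Here we used $h_{n'}\lesssim L\le n$. Since $B$ has zero diagonal, averaging over bipartitions of $[d]$ extends (13) to overlapping sets, at the cost of a factor 4.

Order the coordinates so that $|x|$ is nonincreasing. The sequence $x^2_{\max\{i,L\}}$ dominates $(x_i'')^2$. It can be written as $\sum_{n\ge L}\lambda_n\mathbf 1_{[n]}/n$ with $\lambda_n\ge0$, $\sum\lambda_n\le1$ and $\sum\lambda_nh_n\le H(x)$. Summing (13) against these weights gives

$$L\|M\|_F^2\lesssim L/m+LH(x)^2/m^2\lesssim\varepsilon^2/C_2.\tag{14}$$

*The signs.* Fix $A$ satisfying (12) and (14), and expand

$$\|AD_sx\|_2^2-1=(s\circ x')^TB(s\circ x')+2(s\circ x')^TB(s\circ x'')+s^TMs.$$

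For large $C_2$, the first term is at most $\varepsilon/3$ in modulus by (12). Given the signs on the head, the second is a Rademacher sum. Its coefficient vector has norm $\lesssim\varepsilon/\sqrt{C_2L}$, again by (12). For the third we use the Hanson–Wright inequality [17] and $\operatorname{tr}M=0$:

$$\Pr[|s^TMs|>y]\le2\exp\big(-c\min\{y^2/\|M\|_F^2,\ y/\|M\|_{2\to2}\}\big).$$

Thus each of the last two terms exceeds $\varepsilon/3$ in modulus with probability at most $e^{-L}/2\le\delta/2$. □

This completes the proof of Theorem 1.1.

### 1.6 $\ell_p$ constraints and restricted isometries

**Corollary 1.1.** *We have $m(\mathbb S^{d-1})\asymp\min\{d,k\log(ed/L)\}$. For $2<p\le\infty$ and $L\le n\le d$, the set $T$ of unit vectors with $\|x\|_p\le n^{1/p-1/2}$ satisfies*

$$m(T)\asymp_p\min\Big\{d,\ k+k\big(\varepsilon+(L/n)^{1-2/p}\big)\log\frac{ed}n\Big\}.$$

*Proof.* On the sphere, a vector with $L$ equal nonzero entries maximizes both $\rho$ and $H$.

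For the second claim let $a=1-2/p$. Hölder's inequality gives $\sum_{i\le r}x_i^{*2}\le(r/n)^a$ on $T$. Hence $\rho\le(L/n)^a$ and, by integration, $H\le\log(ed/n)+1/a$.

Conversely, let $N=\lceil2^{1/a}n\rceil$. If $N>d$, the claimed bound is of order $\min\{d,k\}$, which Theorem 1.1 gives. Otherwise set $\rho_0=\frac12(L/n)^a$ and

$$x_i^2=\frac{\rho_0}L\mathbf 1_{i\le L}+\frac{1-\rho_0}N\mathbf 1_{i\le N}.$$

The triangle inequality in $\ell_{p/2}$ shows that $x\in T$. It has $\rho(x)\ge\rho_0$ and $H(x)\ge\log(ed/N)$. □

**Corollary 1.2.** *Let $40\log(4d)\le r\le d$ and $\varepsilon\le1/25$. Suppose that an $m\times d$ matrix satisfies $|\|Ax\|_2^2-1|\le\varepsilon$ for all $r$-sparse unit vectors. Then*

$$m\gtrsim\min\{d,\ \varepsilon^{-2}r\log(ed/r)\}.$$

*Proof.* Normalizing the columns raises the error to at most $3\varepsilon$. By [6, Theorem 3.1], a restricted isometry of order $r\ge40\log(4/\delta)$ and error $\varepsilon'/4$ projects the sphere with parameters $\varepsilon',\delta$. Apply Corollary 1.1 with $\varepsilon'=12\varepsilon$ and $\delta=4e^{-r/40}$. □

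Gaussian matrices [10] and the identity show that this bound is tight.

**Remark 1.1.** Some assumption such as $\delta\le1/d$ is necessary. Dual BCH codes give $d\asymp m^2$ unit vectors in $\mathbb R^m$ with pairwise inner products $O(m^{-1/2})$. They form a restricted isometry of order $r$ and error $O(r/\sqrt m)$. By [6] they project the sphere with $\varepsilon\asymp L/\sqrt m$, that is, with $m\asymp kL$. This is below the formula of Corollary 1.1 when $L=o(\log d)$.

## 2 The set $\chi(A)$ and Lean Walsh transforms

### 2.1 How large $\chi(A)$ can be

For a unit vector $x$, let $\Delta(x)=\sum_ix_i^2\log(dx_i^2)$. This is $\log d$ minus the Shannon entropy of $(x_i^2)$. Also let $\bar H(x)=\sum_ix_i^{*2}\log(ed/i)$. Then

$$1+\Delta(x)\le\bar H(x)\le3+2\Delta(x).\tag{15}$$

The first inequality follows from $x_i^{*2}\le1/i$. The second follows from the Gibbs variational inequality and $\frac1d\sum_i\sqrt{d/i}\le2$. If $\|x\|_\infty^2\le1/L$, then $\bar H(x)$ and $H(x)$ differ by at most 1.

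**Theorem 2.1.** *Let $T$ be a nonempty permutation invariant set of unit vectors, let $\Delta=\sup_T\Delta(x)$, and let $A$ be column normalized.*

*(i) If $T\subset\chi(A)$, then $A$ has $\Omega(k(1+\Delta))$ rows.*

*(ii) If $\|x\|_A\le\frac14k^{-1/2}$ on $T$, there is a fixed $R$ with $O(k(1+\Delta))$ rows such that $T\subset\chi(\Phi)$, where $\Phi$ is $RA$ with its columns normalized.*

*Proof.* (i) For $x\in T$, put $w_i=x_i^{*2}\sqrt{\log(ed/i)/\bar H(x)}$. This is the entrywise product of $x^*$ with a unit vector. Hence $\|Aw'\|_2\le k^{-1/2}$ for all signed permutations $w'$, and Lemma 1.4 gives $m+\log d\gtrsim k\bar H(x)$. Moreover $1=\|AD_x\|_F^2\le m/k$, so $m\ge k\ge\log d$. Now use (15).

(ii) Let $R$ be a random sign matrix as in Lemma 1.7, with $\lceil Ck(1+\Delta)\rceil$ rows. Let $W=\{AD_xu:x\in T,\ \|u\|_2\le1\}$. The entries of $A^T\xi$ are standard Gaussians, so (11) and (15) give $\mathbb E\sup_W|\langle\xi,w\rangle|\lesssim\sqrt{1+\Delta}$. Apply (10) to $W$ and to the $d$ columns of $A$. For large $C$, with positive probability $\|RAD_x\|_{2\to2}\le\frac12k^{-1/2}$ on $T$, and all columns of $RA$ have norm at least $1/2$. Normalizing the columns at most doubles the first bound. □

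Consider a flatness class on which $\|x\|_\infty\le\frac14k^{-1/2}$. Taking $A=I$ in (ii) shows that certifying it through $\|\cdot\|_A$ takes $\Theta(k(1+\Delta))$ rows. By Theorem 1.1, projecting it takes only $\Theta(k(1+\varepsilon\Delta))$ rows. The criterion of [1] therefore loses a factor of order $\min\{1+\Delta,1/\varepsilon\}$ on such a class, and is optimal when $\varepsilon$ is constant.

### 2.2 Fixing the second stage

A real Lean Walsh matrix $A$ of skewness $\alpha$ is a column normalized $d^\alpha\times d$ matrix with spectral norm $d^{(1-\alpha)/2}$. For a fixed seed it can be applied in $O(d)$ operations [1]. Assume $16k\le d^\alpha$, and put

$$T_\alpha=\{x\in\mathbb S^{d-1}:\|x\|_\infty\le\tfrac14k^{-1/2}d^{-(1-\alpha)/2}\},\qquad h=\log(ed^\alpha/k).$$

Apart from the factor $1/4$, this is the $\ell_\infty$ ball treated in [1].

**Corollary 2.1.** *We have $m(T_\alpha)\asymp k(1+\varepsilon h)$. The least number of rows of a column normalized $\Phi$ with $T_\alpha\subset\chi(\Phi)$ is $\Theta(kh)$. If $kh\le d^{1-\alpha}$, such a $\Phi$ with $O(kh)$ rows can be applied in $O(d)$ operations.*

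*Proof.* Apply Corollary 1.1 with $p=\infty$ and $n=16kd^{1-\alpha}$, noting that $L/n\le\varepsilon$ and $kh\le d$. The proof of that corollary and (15) show that $1+\Delta\asymp h$. Since $\|x\|_A\le\|A\|_{2\to2}\|x\|_\infty$, Theorem 2.1 applies with the Lean Walsh matrix $A$. Multiplication by $\Phi$ costs $O(d+khd^\alpha)$ operations. □

Hence, when $\varepsilon h\to\infty$, no fixed column normalized matrix with one sign diagonal reaches dimension $O(k)$ on $T_\alpha$, however much time it is allowed. In this regime the additional randomness used in [1] is necessary.

## 3 Conclusion and future work

For $e^{-d}\le\delta\le1/d$, the number of rows that a fixed column normalized matrix needs for a flatness class is determined by entropy deficit and head mass. Dimension $O(k)$, when $k$ is a sufficiently small fraction of $d$, requires $(\varepsilon+\rho)H$ to be bounded on the class, and this condition also suffices.

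Three questions remain open here. The first is the range $\delta>1/d$, where Remark 1.1 shows that the formula must eventually change. The second is an explicit construction, since our matching matrices come from the probabilistic method. The third concerns sets without permutation symmetry, where the matrix can exploit the positions of the large coordinates as well as their sizes.
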